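\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hx}{\mathcal{H}_x}
\newcommand{\Hy}{\mathcal{H}_y}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Learning Nonlinear Schatten--von Neumann Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

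\begin{abstract}
We determine when a nonlinear map between Hilbert spaces can be learned from a bound on the singular values of its Jacobian and Hessians. The singular vectors are unknown and vary from point to point, and the data distribution is only assumed to be bounded. Polynomial maps of degree $k$ with derivatives in the Schatten class $S_p$ are learnable if and only if $p<2/(k-1)$. The optimal excess risk of proper learning is of order $N^{-\min\{1/2,\ 1/p-(k-1)/2\}}$, and we also find the optimal noiseless and online rates. Analytic maps are learnable if and only if the bound on the singular values has no polynomial minorant. For stretched exponential decay, their sample complexity is $\epsilon^{-\Theta(\log\log(1/\epsilon))}$. The main tool is a dimension-free inequality that controls a tensor by its matrix slices. It shows that below the threshold, every such polynomial map is a \emph{linear} Schatten--von Neumann operator applied to one fixed feature map. As a consequence, gradient descent with a polynomial kernel learns all of the learnable classes.
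\end{abstract}

\section{Introduction}

The maps that one wants to learn in imaging and inverse scattering act between function spaces, and most of them are nonlinear. What analysis tells us about such a map usually concerns its derivatives. At each point they are compact operators, and their singular values decay at a rate that reflects the ill-posedness of the problem. The singular vectors are rarely known, and they move with the point.

For linear maps, spectral information of this kind is enough. Tabaghi, de Hoop and Dokmani\'c \cite{TdHD} proved that a ball in the Schatten class $S_p$, $p<\infty$, can be learned from $N$ samples with excess risk $O(N^{-\min\{1/2,1/p\}})$. Their result needs no preferred basis, no compactness of the class, and no assumption on the data other than boundedness. They suggested that the learnability of nonlinear inverse maps might be reduced to this linear problem. The suggestion raises two questions:
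\begin{enumerate}
\item How fast must the singular values of the derivatives of a nonlinear map decay for the map to be learnable, and how many samples are then needed?
\item When the decay is fast enough, does the problem reduce to learning a linear Schatten--von Neumann operator, and can it be solved efficiently?
\end{enumerate}

We answer both questions for polynomial and for analytic maps. For the first, we show that each additional degree of nonlinearity subtracts exactly $1/2$ from the exponent $1/p$, and that learning becomes impossible once the exponent reaches zero. Thus quadratic maps are learnable for $p<2$ and cubic maps for $p<1$. For analytic maps no polynomial decay suffices, while every superpolynomial decay does.

For the second question, we prove a linearization theorem. Below the threshold, pointwise bounds on the derivatives force a global representation $F=L\phi$, where $\phi$ is the polynomial feature map and $L$ lies in an explicit Schatten class. No low-dimensional structure common to different points is assumed. Its existence is part of the conclusion.

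\subsection{Related work}

The closest results are those of \cite{TdHD} and of Raman, Subedi and Tewari \cite{RST}, who added online bounds and lower bounds. Both papers treat linear operators. Several of our lower bounds adapt the orthonormal constructions of \cite{RST}.

For nonlinear operators, finite smoothness gives only logarithmic rates, even under Gaussian inputs with algebraically decaying variances \cite{KLM,Liu}. Algebraic rates are known for holomorphic operators under decay assumptions in a prescribed system of coordinates \cite{ADM,RWZ,HWZ}; see \cite{AHRS} for kernel methods and \cite{BFN} for a survey. Subedi and Tewari \cite[Section 5.5]{ST} point out that covering arguments do not reach non-compact operator classes. Our classes are non-compact and are invariant under all orthogonal changes of input and output coordinates. De Hoop, Lassas and Wong \cite{dHLW} bound the generalization error of a particular nonlinear architecture with Schatten-regularized weights. Derivative-informed dimension reduction \cite{LOCG} uses derivatives averaged over a Gaussian input law. We fix neither an architecture nor an input law.

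It is classical that a polynomial map with compact derivatives need not be compact \cite{Bonic}. Theorem~\ref{thm:lin} identifies the Schatten exponent at which compactness is restored. Our tensor inequalities have algebraic predecessors that concern exact rank: the work of Gordan and Noether on degenerate Hessians \cite{GN}, and a bound of Bri\"et et al.\ \cite[Theorem 1.13]{BCLSZ} on the dimensions of a concise $3$-tensor in terms of the ranks of its slices. Learning requires estimates for singular values, with control of the dependence on the dimension.

The proofs borrow several ideas. Slicing at random comes from entanglement of assistance \cite{SVW}, and estimate \eqref{eq:angle} is a version for projections of the operator weak monotonicity of Lin, Kim and Hsieh \cite{LKH}. Greedy removal of influential directions is modeled on regularity lemmas for polynomials \cite{DSTW}. The degree reduction in Section~\ref{sec:B} follows the decision tree argument of Midrij\=anis \cite{Mid}.

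\section{Motivation}

\subsection{Nonlinear Regularized Inverses}

Let $A$ be an unknown compact forward operator and $\Omega$ an unknown regularizer. The reconstruction map
\[
F(x)=\operatorname*{arg\,min}_u\ \|x-Au\|^2+\Omega(u)
\]
is nonlinear for most choices of $\Omega$. It depends on the measurement $x$ only through $A^*x$, so $F=G\circ A^*$. If $G$ has bounded first and second derivatives, then the Jacobian and the Hessians of $F$ inherit the singular value decay of $A$. In this example one operator accounts for the decay at every point.

\subsection{Wave Problems}

For a nonlinear forward problem there is no evident factorization of this kind. Compactness is proved at each background medium separately, as in the analysis of Hessians for acoustic inverse scattering \cite{BG}. The dependence on the medium is analytic, and truncating the Born series gives a polynomial map. We ask what analyticity and pointwise spectral decay imply on their own. A particular equation may of course have further structure that helps the learner.

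\section{Problem Statement and Main Result}

Let $\Hx$ and $\Hy$ be real, separable, infinite-dimensional Hilbert spaces. For a map $F$ from the unit ball of $\Hx$ to $\Hy$, we collect its Jacobians and Hessians in the set of linear operators
\[
\cD(F)=\big\{DF(x),\ \nabla^2\ip{v,F}(x)\ :\ \|x\|\le1,\ \|v\|\le 1\big\}.
\]
We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, and $\|A\|_{S_p}$ for their $\ell^p$ (quasi-)norm. For $p=\infty$ this is the operator norm.

\begin{definition}[Polynomial class]
For $k\ge1$ and $0<p\le\infty$, the class $\cT_{p,k}$ consists of the continuous polynomial maps $F:\Hx\to\Hy$ of degree at most $k$ such that $\|F\|\le1$ on the unit ball and $\|A\|_{S_p}\le1$ for all $A\in\cD(F)$.
\end{definition}

\begin{definition}[Analytic class]
Let $1\ge\omega_1\ge\omega_2\ge\cdots>0$. The class $\cA_\omega$ consists of the maps $F$ such that $s_j(A)\le\omega_j$ for all $j$ and all $A\in\cD(F)$, and such that $F$ has a holomorphic extension, bounded by $1$, to the open ball of radius $2$ in the complexification of $\Hx$.
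\end{definition}

The linear members of $\cT_{p,1}$ form the Schatten ball of \cite{TdHD}. As there, the learner sees $N$ independent samples $(x_n,y_n)$ from an unknown distribution $P$, with $\|x_n\|,\|y_n\|\le1$. It returns a map $\widehat F$. The minimax excess risk of a class $\cF$ is
\[
\cE_N(\cF)=\inf_{\widehat F}\sup_P\Big(\E\|y-\widehat F(x)\|^2-\inf_{F\in\cF}\E\|y-F(x)\|^2\Big),
\]
and $\cF$ is \emph{learnable} if $\cE_N(\cF)\to0$. We also consider three variants. The \emph{noiseless} risk $\cE_N^0\le\cE_N$ restricts the supremum to distributions with $y=F(x)$ for some $F\in\cF$. The \emph{proper} risk $\cE^{\rm pr}_N\ge\cE_N$ requires $\widehat F\in\cF$, as holds for empirical risk minimization (ERM). The \emph{online} risk $\cE_N^{\rm on}$ is the minimax expected regret against $\cF$ over arbitrary sequences of $N$ pairs in the unit balls, divided by $N$.

The results are expressed through the exponents
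\begin{equation}\label{eq:beta}
\beta=\frac1p-\frac{k-1}{2},\qquad\text{and, when }\beta>0,\qquad \frac1q=\min\Big\{\frac12,\beta\Big\}.
\end{equation}
Our main result is that $\cT_{p,k}$ is learnable exactly when $\beta>0$, in which case
\[
\cE_N^{\rm pr}(\cT_{p,k})\asymp N^{-\min\{\frac12,\ \frac1p-\frac{k-1}2\}}.
\]
To see where the threshold comes from, consider the map that raises each coordinate of $x\in\ell^2$ to the power $k$ and multiplies it by an unknown sign. Infinitely many signs cannot be learned. Yet the Jacobian is diagonal with entries $\pm k\ip{x,e_i}^{k-1}$, so it lies in $S_{2/(k-1)}$. The work lies in showing that no polynomial map behaves worse than this diagonal one.

\section{Learnability Theorems}

\subsection{Preliminaries}

Tensor products carry their Hilbert norms. For a symmetric tensor $T$ of order $m$, we write $T[x_1,\dots,x_j]$ for its contraction with $j$ vectors, and $x^j$ for $j$ copies of $x$. Thus $f(x)=T[x^m]$ is a homogeneous polynomial with Hessian $m(m-1)T[x^{m-2}]$. The \emph{flattening} $T^\flat$ is the linear map $x\mapsto T[x]$, so that $\|T^\flat\|_{S_2}=\|T\|$. The polynomial feature map is
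\[
\phi_k(x)=(k+1)^{-1/2}\,(1,x,x^{\otimes2},\dots,x^{\otimes k}).
\]
It satisfies $\|\phi_k(x)\|\le1$ when $\|x\|\le 1$. The letter $\sigma$ always denotes independent uniform signs.

We use the following classical facts.
\begin{itemize}
\item (Weyl) $s_{nj}(A_1+\dots+A_n)\le s_j(A_1)+\dots+s_j(A_n)$.
\item (Banach \cite{Banach}) If $T$ is a symmetric $m$-linear form on a Hilbert space and $|T[x^m]|\le1$ on the unit ball, then $|T[x_1,\dots,x_m]|\le\prod_i\|x_i\|$.
\item (Kellogg \cite{Kellogg}) If a real polynomial of degree at most $n$ is bounded by $1$ on the Euclidean unit ball, then its gradient has norm at most $n^2$ there.
\item (Dual Hardy inequality) If $b_j\ge0$ and $t_i=\sum_{j\ge i}b_j/j$, then $\|t\|_{\ell^s}\le s\|b\|_{\ell^s}$ for $1\le s<\infty$.
\end{itemize}

\subsection{Linearization and Learnability of the Hypothesis Classes}

In the next two theorems, $\beta$ and $q$ are given by \eqref{eq:beta}, and all constants depend only on $p$ and $k$. The proofs are in Section~\ref{sec:proofs}.

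\begin{theorem}[Linearization]\label{thm:lin}
Let $\beta>0$. Every $F\in\cT_{p,k}$ can be written as $F(x)=L\phi_k(x)$, where $L$ is linear and $\|L\|_{S_q}\le C$. Moreover, for every $n\ge1$ there are orthogonal projections $\Pi_x,\Pi_y$ of rank at most $kn+1$ such that
\[
\sup_{\|x\|\le1}\|F(x)-\Pi_yF(\Pi_xx)\|\le Cn^{-1/q}.
\]
\end{theorem}

\begin{theorem}[Polynomial operators]\label{thm:poly}
If $\beta\le0$, then $\cE_N^0(\cT_{p,k})\ge 1/(2k^4)$ for every $N$. If $\beta>0$, then $\cT_{p,k}$ is learnable, and its risks satisfy
\[
\cE_N^0\asymp N^{-2/q},\qquad \cE_N^{\rm pr}\asymp\cE_N^{\rm on}\asymp N^{-1/q},\qquad
N^{-1/2}+N^{-1/(q-1)}\lesssim\cE_N\lesssim N^{-1/q}.
\]
\end{theorem}

\begin{theorem}[Analytic operators]\label{thm:an}
The class $\cA_\omega$ is learnable if and only if
\begin{equation}\label{eq:super}
\inf_{j\ge1} j^b\omega_j=0\qquad\text{for every }b>0.
\end{equation}
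If \eqref{eq:super} fails, then even $\cE_N^0(\cA_\omega)$ is bounded away from zero. If $\omega_j=\exp(-j^\alpha)$ with $0<\alpha<1$, then there are $c,C>0$, depending only on $\alpha$, such that for large $N$
\[
N^{-C/\log\log N}\le\cE_N^0(\cA_\omega)\le\cE_N(\cA_\omega)\le N^{-c/\log\log N}.
\]
\end{theorem}

\begin{remark}
When $q>2$, the exponent in Theorem~\ref{thm:lin} cannot be lowered, even by using another bounded feature map. A smaller exponent would give an upper bound contradicting the lower bounds of Theorem~\ref{thm:poly}. For the same reason, no finite exponent works when $\beta\le0$.
\end{remark}

\begin{remark}
The Hessian bound and analyticity are both needed. Let $(e_i)$ be orthonormal, $v$ a unit vector and $\eps_i=\pm1$. The maps $\frac12\sum_i\eps_i\ip{x,e_i}^2v$ have Jacobians of rank at most one. If $\chi$ is smooth, vanishes on $[-3/4,3/4]$ and has $\chi(1)>0$, then the maps $\sum_i\eps_i\chi(\ip{x,e_i})v$ have Jacobians \emph{and} Hessians of rank at most one on the unit ball. By Lemma~\ref{lem:shatter}, neither family is learnable.
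\end{remark}

The theorems rest on two inequalities for tensors. The first has the sharp exponent and does not depend on the dimension.

\begin{proposition}\label{prop:A}
Let $m\ge3$, $2\le q<\infty$ and $\frac1p=\frac1q+\frac{m-2}2$. Every symmetric tensor $T$ of order $m$ over $\R^d$ satisfies
\[
\|T^\flat\|_{S_q}\le C_{m,q}\sup_{\|x\|\le1}\big\|T[x^{m-2}]\big\|_{S_p}.
\]
\end{proposition}

For instance, a cubic form whose Hessian has bounded trace norm on the unit ball has square-summable coefficients. The constant $C_{m,q}$ that we obtain grows quickly with $m$. For analytic maps we use a second inequality, which behaves better in $m$ and lets the dimension enter an error term.

\begin{proposition}\label{prop:B}
Let $T$ be a symmetric tensor of order $m\ge2$ over $\R^d$, and let $f(x)=T[x^m]$. Suppose that $|f(x)|\le1$ and $s_r(\nabla^2f(x))\le\delta$ for all $\|x\|\le1$, where $r\ge1$ and $\delta>0$. Then, with an absolute constant $C$,
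\[
\|T\|\le(mr)^{Cm}+(md)^{Cm^2}\delta .
\]
\end{proposition}

\section{The Learning Algorithm}

The constraints that define our classes involve every point of an infinite-dimensional ball, so ERM is hard to implement. Unless a proper learner is required, the constraints can be ignored. Algorithm~\ref{alg} is the Widrow--Hoff rule with a polynomial kernel. It uses $O(N^2)$ kernel evaluations and vector operations, and it needs no derivative data.

\begin{algorithm}[h]
\caption{Gradient descent with a polynomial kernel}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $(x_n,y_n)_{n=1}^N$, a degree $k$, and a step size $0<\eta\le1/2$.
\STATE {\bfseries Set:} $\widehat F_1=0$ and $\kappa(x,x')=\frac1{k+1}\sum_{i=0}^k\ip{x,x'}^i$.
\STATE {\bfseries Update:} $\widehat F_{n+1}=\widehat F_n+\eta\,\kappa(\cdot,x_n)\,\big(y_n-\widehat F_n(x_n)\big)$ for $n=1,\dots,N$.
\STATE {\bfseries Output:} $\widehat F=\frac1N\sum_{n=1}^N\widehat F_n$.
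\end{algorithmic}
\end{algorithm}

The following bound is the vector-valued form of one due to Cesa-Bianchi, Long and Warmuth \cite{CLW}.

\begin{lemma}\label{lem:gd}
For every data sequence in the unit balls and every Hilbert--Schmidt operator $L$,
\begin{equation}\label{eq:gd}
\frac1N\sum_n\|y_n-\widehat F_n(x_n)\|^2\le\frac{1+2\eta}{N}\sum_n\|y_n-L\phi_k(x_n)\|^2+\frac{\|L\|_{S_2}^2}{\eta N}.
\end{equation}
For i.i.d.\ data, $\E\|y-\widehat F(x)\|^2$ is at most the expectation of the left side.
\end{lemma}

\begin{proof}
Let $r_n=y_n-\widehat F_n(x_n)$ and $r_n'=y_n-L\phi_k(x_n)$. We have $\widehat F_n=L_n\phi_k$, where $L_1=0$ and $L_{n+1}=L_n+\eta r_n\phi_k(x_n)^*$. Hence
\[
\|L_n-L\|_{S_2}^2-\|L_{n+1}-L\|_{S_2}^2\ge2\eta\ip{r_n-r_n',r_n}-\eta^2\|r_n\|^2\ge\eta\|r_n\|^2-\frac{\eta}{1-\eta}\|r_n'\|^2 .
\]
Summing over $n$ gives \eqref{eq:gd}. The last claim follows from convexity of the loss, since $\widehat F_n$ is independent of $(x_n,y_n)$.
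\end{proof}

Since \eqref{eq:gd} holds for all $L$ at once, we may choose $L$ after seeing the data. As in \cite{ABEV,TdHD}, let $\cX$ and $\cY$ be the spans of the $x_n$ and of the $y_n$. Composing a predictor with the projection $\Pi_\cY$ does not increase its loss on any sample. It will therefore suffice to bound Hilbert--Schmidt norms after restricting to these spans.

\section{Proofs of Formal Results}\label{sec:proofs}

We first deduce the theorems from Propositions~\ref{prop:A} and~\ref{prop:B}, and then prove the propositions.

\subsection{Proof of Theorem~\ref{thm:lin}}

Write $F=\sum_{i=0}^kF_i$, where $F_i$ is homogeneous of degree $i$. The functions $t\mapsto DF(tx)$ and $t\mapsto\nabla^2\ip{v,F}(tx)$ are polynomials of degree less than $k$. Their coefficients are the derivatives of the $F_i$ at $x$, and they are fixed linear combinations of the values at $t=1/k,2/k,\dots,1$. By the quasi-triangle inequality, $\|A\|_{S_p}\le C$ for all $A\in\cD(F_i)$.

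For $i\ge1$, the function $f_i(x,v)=\ip{v,F_i(x)}$ is a homogeneous polynomial of degree $i+1$ on $\Hx\oplus\Hy$. Let $T_i$ be its symmetric multilinear form. Then
\begin{equation}\label{eq:block}
\nabla^2f_i(x,v)=\begin{pmatrix}\nabla^2\ip{v,F_i}(x)&DF_i(x)^*\\ DF_i(x)&0\end{pmatrix},
\qquad \ip{v,F_i(x)}=(i+1)\,T_i[(0,v),(x,0)^i].
\end{equation}
In particular, $\|\nabla^2f_i\|_{S_p}\le C$ on the unit ball. Define $p_i$ by $1/p_i=1/q+(i-1)/2$. Since $p_i\ge p$, the same bound holds in $S_{p_i}$.

For $i=1$ this says that $\|T_1^\flat\|_{S_q}\le C$. For $i\ge2$, apply Proposition~\ref{prop:A} to the restrictions of $T_i$ to an increasing sequence of finite-dimensional subspaces with dense union. The bound is uniform, so $T_i^\flat$ is a bounded operator with $\|T_i^\flat\|_{S_q}\le C$. By \eqref{eq:block}, $F_i(x)=L_ix^{\otimes i}$, where $L_i$ is $i+1$ times a compression of $(T_i^\flat)^*$. Let $L_0$ be the map $t\mapsto tF(0)$. Then $L=\sqrt{k+1}\,(L_0,\dots,L_k)$ has the required properties.

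For the second claim, consider the vector $(0,F(0))$ and the $n$ leading right singular vectors of each $T_i^\flat$. Let $\Pi_x$ and $\Pi_y$ project onto the spans of their components in $\Hx$ and $\Hy$, and put $\Pi=\Pi_x\oplus\Pi_y$. Then $\|T_i[z-\Pi z]\|\le Cn^{-1/q}\|z\|$. Replacing $z$ by $\Pi z$ in one argument at a time gives $|f_i(z)-f_i(\Pi z)|\le Cn^{-1/q}$ for $z=(x,v)$ with $\|x\|,\|v\|\le1$. Sum over $i$ and take the supremum over $v$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

\paragraph{Upper bounds.}
Let $F=L\phi_k$ as in Theorem~\ref{thm:lin}. The operator $\Pi_\cY L$ has rank at most $N$, so $\|\Pi_\cY L\|_{S_2}\le CN^{1/2-1/q}$. Its loss on each sample is at most that of $F$, which is at most $4$. Lemma~\ref{lem:gd} with $\eta=N^{-1/q}/2$ bounds $\cE_N^{\rm on}$ and $\cE_N$ by $CN^{-1/q}$. For noiseless data the loss of the target is zero, and $\eta=1/2$ gives $\cE_N^0\le CN^{-2/q}$.

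For proper learning we use the argument of \cite{TdHD}. Let $q'$ be conjugate to $q$, and write $\phi_n=\phi_k(x_n)$. Then
\[
\sum_n\sigma_n\|y_n-L\phi_n\|^2=\sum_n\sigma_n\|y_n\|^2-2\Tr(L^*Z_1)+\Tr(L^*LZ_2),
\]
where $Z_1=\sum_n\sigma_ny_n\phi_n^*$ and $Z_2=\sum_n\sigma_n\phi_n\phi_n^*$. Each $Z_i$ has rank at most $N$ and $\E\|Z_i\|_{S_2}\le\sqrt N$, so $\E\|Z_i\|_{S_{q'}}\le N^{1-1/q}$. By H\"older's inequality, the loss class of $\cT_{p,k}$ has Rademacher complexity $O(N^{-1/q})$. By symmetrization, minimizing the empirical risk over $\cT_{p,k}$ to within $1/N$ gives expected excess risk $O(N^{-1/q})$.

\paragraph{Lower bounds.}
For $0<a\le1$, say that $\cF$ is \emph{$(d,a)$-shattering} if there are unit vectors $\xi_i\in\Hx$ and $v_i\in\Hy$, $i\le d$, such that for each $\eps\in\{\pm1\}^d$ some $F_\eps\in\cF$ satisfies $F_\eps(\xi_i)=a\eps_iv_i$ for all $i$.

\begin{lemma}\label{lem:shatter}
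Let $\cF$ be $(d,a)$-shattering. Then $\cE_N\ge a-N/d$. If $d=2N$, then $\cE_N^0\ge a^2/2$. If $d=N$, then $\cE_N^{\rm on}\ge a$.
\end{lemma}

\begin{proof}
Draw $\eps$ uniformly, and label $\xi_i$ by $t\eps_iv_i$. On a point that it has not seen, any learner has expected loss at least $t^2$. Under the uniform distribution on the $\xi_i$, the unseen points have mass at least $1-N/d$. Taking $t=a$ gives the noiseless bound. For $t=1$, the map $F_\eps$ has loss $(1-a)^2\le1-a$. This gives the bound on $\cE_N$, and presenting each point once gives the online bound.
\end{proof}

Let $(e_i)$ and $(e_i')$ be orthonormal sequences in $\Hx$ and $\Hy$, and define
\begin{equation}\label{eq:diag}
F_\eps(x)=a\sum_{i\le d}\eps_i\ip{x,e_i}^ke_i',\qquad G_\eps(x)=d^{-1/2}\sum_{i\le d}\eps_i\ip{x,e_i}e_1'.
\end{equation}
Every $A\in\cD(F_\eps)$ is diagonal and has rank at most $d$. Its entries are bounded by $k^2a$ times the entrywise product of $k-1$ vectors in the unit ball of $\ell^2$. H\"older's inequality gives
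\begin{equation}\label{eq:diagnorm}
\|A\|_{S_{2/(k-1)}}\le k^2a,\qquad\text{and hence}\qquad\|A\|_{S_p}\le k^2a\,d^{\max\{\beta,0\}} .
\end{equation}
So $F_\eps\in\cT_{p,k}$ for $a=k^{-2}d^{-\max\{\beta,0\}}$. The rank-one maps $G_\eps$ always belong to $\cT_{p,k}$.

If $\beta\le0$, the class is thus $(2N,k^{-2})$-shattering, which proves the first claim of the theorem. If $\beta>0$, then for every $d$ the class is $(d,a)$-shattering with some $a\ge k^{-2}d^{-1/q}$. Lemma~\ref{lem:shatter} gives the lower bounds on $\cE_N^0$ and $\cE_N^{\rm on}$. With $d=\lceil(2k^2N)^{q/(q-1)}\rceil$ it also gives $\cE_N\gtrsim N^{-1/(q-1)}$.

The bound $\cE_N\gtrsim N^{-1/2}$ is known from scalar regression \cite{Shamir}; here is the argument. Let $d=\lceil4\sqrt N\rceil$, let $x$ be uniform on $e_1,\dots,e_d$, and let $y=\pm e_1'$ have conditional mean $G_\eps(x)$. Flipping one sign of $\eps$ gives a law for the sample at Kullback--Leibler divergence at most $4N/d^2\le1/4$. By Pinsker's inequality, any estimate of a uniformly random $\eps_i$ is wrong with probability at least $1/4$. The excess risk $\E\|\widehat F(x)-G_\eps(x)\|^2$, averaged over $\eps$, is therefore at least $1/(4d)$. This also settles $\cE_N^{\rm pr}$ when $q=2$.

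It remains to bound $\cE_N^{\rm pr}$ from below when $q>2$. Let $d=MN$, draw $\eps$ uniformly, and let $(x,y)$ be uniform on the pairs $(e_i,\eps_ie_i')$, $i\le d$. The risk of $\widehat F$ is at least
\[
1-\frac2d\sum_{i\le d}\eps_i\ip{\widehat F(e_i),e_i'}.
\]
Unseen indices contribute zero in expectation. By Theorem~\ref{thm:lin}, a proper learner returns $\widehat F=L\phi_k$ with $\|L\|_{S_q}\le C$. The sum over the set $J$ of seen indices equals $\Tr(L^*Z)$, where $Z=\sum_{i\in J}\eps_ie_i'\phi_k(e_i)^*$. This operator has rank at most $N$ and $\|Z\|_{S_2}\le\sqrt N$, so the sum is at most $CN^{1-1/q}$. Comparing with $F_\eps$, we obtain
\[
\cE_N^{\rm pr}\ge\big(k^{-2}M^{-1/q}-2C/M\big)N^{-1/q}.
\]
The factor in parentheses is positive for a large constant $M$. \qed

\subsection{Proof of Theorem~\ref{thm:an}}

\paragraph{Upper bounds.}
Let $F=\sum_iF_i$ be the Taylor expansion at $0$ of $F\in\cA_\omega$. Cauchy's estimate gives $\|F_i\|\le2^{-i}$ on the unit ball. By Banach's theorem, the operators in $\cD(F_i)$ have norm at most $\max\{i,i(i-1)\}2^{-i}\le1$. We claim that for all integers $K,j\ge1$,
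\begin{equation}\label{eq:coef}
s_{Kj}(A)\le4K^2\omega_j^{1/K}\qquad\text{whenever }A\in\cD(F_i),\ i\le K.
\end{equation}
Put $h=\omega_j^{1/K}$. We may assume $K^2h\le1/2$, since otherwise the claim is trivial. Let $A(t)=\sum_\ell A_\ell t^\ell$ be either $DF(tx)$ or $\nabla^2\ip{v,F}(tx)$. Then $\|A_\ell\|\le1$, and we must bound $s_{Kj}(A_\ell)$ for $\ell<K$. Consider the divided difference
\[
\widetilde A=\frac1{\ell!\,h^\ell}\sum_{a=0}^\ell(-1)^{\ell-a}\binom\ell aA(ah).
\]
By Weyl's inequality, $s_{Kj}(\widetilde A)\le2h^{-\ell}\omega_j\le2h$. The divided difference annihilates powers below $t^\ell$, and it sends $t^{\ell+n}$ to the complete homogeneous symmetric polynomial of degree $n$ in the nodes. Summing over $n\ge1$ gives
\[
\|\widetilde A-A_\ell\|\le\prod_{a=1}^\ell(1-ah)^{-1}-1\le2K^2h .
\]
This proves \eqref{eq:coef}.

Now restrict $f_i(x,v)=\ip{v,F_i(x)}$, $1\le i\le K$, to the space $\cX\oplus\cY$, whose dimension is at most $2N$. By \eqref{eq:block} and \eqref{eq:coef}, Proposition~\ref{prop:B} applies with $r=3Kj$ and $\delta=12K^2\omega_j^{1/K}$. Assembling the homogeneous parts as in the proof of Theorem~\ref{thm:lin}, we get an operator $L$ with $L\phi_K=\Pi_\cY\sum_{i\le K}F_i$ on $\cX$ and
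\begin{equation}\label{eq:HS}
\|L\|_{S_2}\le(2Kj)^{C_0K}+(2KN)^{C_0K^2}\omega_j^{1/K},
\end{equation}
where $C_0$ is absolute. Also, $\|y_n-L\phi_K(x_n)\|\le\|y_n-F(x_n)\|+2^{-K}\le3$. If both terms in \eqref{eq:HS} are at most $N^{1/4}$, then Lemma~\ref{lem:gd} with degree $K$ and $\eta=N^{-1/4}/2$ gives
\begin{equation}\label{eq:anrisk}
\cE_N(\cA_\omega)\le5\cdot2^{-K}+17N^{-1/4}.
\end{equation}

Suppose that \eqref{eq:super} holds. Fix $K$ and take $N=\lceil(2Kj)^{4C_0K}\rceil$. The second term in \eqref{eq:HS} is at most $C_K(j^b\omega_j)^{1/K}$ with $b=4C_0^2K^4$, so it is at most $1$ for infinitely many $j$. Since $\cE_N$ is nonincreasing in $N$, \eqref{eq:anrisk} gives $\lim_N\cE_N\le5\cdot2^{-K}$. As $K$ is arbitrary, the class is learnable.

For $\omega_j=\exp(-j^\alpha)$, take $j=\lceil(\log N)^{5/\alpha}\rceil$ and $K=\lfloor c\log N/\log\log N\rfloor$. For small $c$, the first term in \eqref{eq:HS} is at most $N^{1/4}$. The second is at most $\exp(O(\log^3N)-\log^4N)$. So \eqref{eq:anrisk} gives the stated upper bound.

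\paragraph{Lower bounds.}
Suppose that $\omega_j\ge cj^{-b}$ for all $j$. Take $k\ge2b+1$ and $a=c\,k^{-2}2^{-k}$ in \eqref{eq:diag}. Then $F_\eps$ is bounded by $1$ on the complex ball of radius $2$. By \eqref{eq:diagnorm}, its derivatives satisfy $s_j\le k^2aj^{-(k-1)/2}\le\omega_j$. Thus $\cA_\omega$ is $(2N,a)$-shattering for every $N$, and $\cE_N^0\ge a^2/2$.

Finally, let $\omega_j=\exp(-j^\alpha)$. Fix $1<\gamma<1/\alpha$ and put $r=\lceil(\log N)^\gamma\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\xi_1,\dots,\xi_{2N}\in\R^r\subset\Hx$ whose pairwise inner products are at most $\mu=C\sqrt{(\log N)/r}$ in absolute value. Let $k$ be the least integer with $2N\mu^k\le1/2$. Then $k=O(\log N/\log\log N)$.

The Gram matrix of the tensors $\xi_i^{\otimes k}$ is at least $I/2$. The biorthogonal system $(b_i)$ in their span therefore satisfies $\sum_i|\ip{b_i,w}|^2\le2\|w\|^2$ for all real or complex $w$. Set
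\[
F_\eps(x)=a\sum_i\eps_i\ip{b_i,x^{\otimes k}}^2\,e_1',\qquad a=4^{-k}\omega_r/8 .
\]
Then $F_\eps(\xi_i)=a\eps_ie_1'$, and $\|F_\eps(z)\|\le2a\|z\|^{2k}\le1$ for complex $z$ of norm at most $2$. The operators in $\cD(F_\eps)$ have rank at most $r$ and, by Banach's theorem, norm at most $8k^2a\le\omega_r$. Hence $F_\eps\in\cA_\omega$. Lemma~\ref{lem:shatter} gives $\cE_N^0\ge\exp(-O(k+r^\alpha))\ge N^{-C/\log\log N}$. \qed

\subsection{Proof of Proposition~\ref{prop:A}}

We pass from matrices to tensors one order at a time, using an analogue of the error of low-rank approximation. For a symmetric tensor $S$ of order $\ell\ge2$ over $H=\R^d$ and an integer $\nu\ge0$, let
\[
\theta_\nu(S)=\min\big\{\|(I\otimes Q^{\otimes(\ell-1)})S\|^2\ :\ Q\text{ an orthogonal projection},\ \dim\ker Q\le\nu\big\}.
\]
For every orthogonal projection $R$ we have
\begin{equation}\label{eq:mono}
\theta_\nu(R^{\otimes\ell}S)\le\theta_\nu(S).
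\end{equation}
Indeed, given $Q$, the orthogonal projection $Q'$ with kernel $R(\ker Q)$ satisfies $Q'R=Q'RQ$.

The first lemma is the core of the proof. It says that if a family of tensors has no influential direction, then a random combination of them keeps a fixed fraction of its mass after a few directions are removed, even when the directions are chosen after the combination.

\begin{lemma}\label{lem:slice}
Let $U_1,\dots,U_n$ be symmetric tensors of order $\ell\ge2$ such that $\sum_a\|U_a[u]\|^2\le\lambda$ for all unit vectors $u$. Then for every $\nu\ge0$,
\[
\sum_a\|U_a\|^2\le144\ell^3\nu\lambda+2\ell\,\E\,\theta_\nu\Big(\sum_a\sigma_aU_a\Big).
\]
\end{lemma}

\begin{proof}
Put $U=\sum_ae_a\otimes U_a\in\R^n\otimes H^{\otimes\ell}$ and $w=\|U\|^2$. We may assume that $w>144\ell^3\nu\lambda$; then $\lambda>0$. View $U_a$ as a matrix $M_a:H^{\otimes(\ell-1)}\to H$. Let $\rho$ be the positive operator on $\R^n\otimes H$ with blocks $\rho_{ab}=M_aM_b^*$. Then $\Tr\rho=w$ and $\sum_a\rho_{aa}\le\lambda I$. Let $\mathsf E$ be the spectral projection of $\rho$ for $(4\ell\lambda,\infty)$, and write $\rho=A+B$ with $B=\rho\mathsf E$.

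\emph{Step 1: the trace of $B$.} Take an orthonormal basis of the range of $\mathsf E$, and view its elements as matrices $\Psi_\alpha:\R^n\to H$. Since $\mathsf E\le\rho/(4\ell\lambda)$,
\[
\sum_\alpha\Psi_\alpha\Psi_\alpha^*=\sum_a\mathsf E_{aa}\le\frac1{4\ell}I .
\]
Let $\mathsf E_i$ denote $\mathsf E$ acting on $\R^n$ and the $i$th copy of $H$. We claim that
\begin{equation}\label{eq:angle}
\|\mathsf E_i\mathsf E_j\|\le\frac1{4\ell}\qquad(i\ne j).
\end{equation}
It suffices to check this on $\R^n\otimes H\otimes H$. Vectors in the ranges of $\mathsf E_1$ and $\mathsf E_2$ have the forms
\[
\xi=\sum_{a,\alpha}e_a\otimes\Psi_\alpha e_a\otimes\xi_\alpha,\qquad
\zeta=\sum_{a,\gamma}e_a\otimes\zeta_\gamma\otimes\Psi_\gamma e_a,
\]
with $\|\xi\|^2=\sum\|\xi_\alpha\|^2$ and $\|\zeta\|^2=\sum\|\zeta_\gamma\|^2$. By the Cauchy--Schwarz inequality,
\[
|\ip{\xi,\zeta}|=\Big|\sum_{\alpha,\gamma}\ip{\Psi_\alpha^*\zeta_\gamma,\Psi_\gamma^*\xi_\alpha}\Big|
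\le\Big(\sum_{\alpha,\gamma}\|\Psi_\alpha^*\zeta_\gamma\|^2\Big)^{1/2}\Big(\sum_{\alpha,\gamma}\|\Psi_\gamma^*\xi_\alpha\|^2\Big)^{1/2}\le\frac{\|\xi\|\|\zeta\|}{4\ell}.
\]
This proves \eqref{eq:angle}. The operator $\sum_i\mathsf E_i$ has the same norm as the block matrix $(\mathsf E_i\mathsf E_j)_{i,j}$, and this norm is at most $1+(\ell-1)/(4\ell)\le5/4$. Since the $U_a$ are symmetric,
\[
\Tr B=\ip{U,\mathsf E_1U}=\frac1\ell\sum_{i=1}^\ell\ip{U,\mathsf E_iU}\le\frac{5w}{4\ell}.
\]

\emph{Step 2: the contribution of $A$.} For an operator $X$ on $\R^n\otimes H$, write $X(\sigma)=\sum_{a,b}\sigma_a\sigma_bX_{ab}$. This is positive when $X$ is, and $\E\Tr X(\sigma)=\Tr X$. We have $0\le A\le4\ell\lambda I$, $\sum_aA_{aa}\le\lambda I$ and $\Tr A\le w$. Therefore
\[
\E\|A(\sigma)\|_{S_2}^2\le\Big\|\sum_aA_{aa}\Big\|_{S_2}^2+2\|A\|_{S_2}^2\le9\ell\lambda w .
\]
Taking the maximum over orthogonal projections $\Pi$ of rank at most $\nu$, we get
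\begin{equation}\label{eq:top}
\E\max_\Pi\Tr(\Pi\rho(\sigma))\le\sqrt\nu\,\E\|A(\sigma)\|_{S_2}+\Tr B\le\sqrt{9\ell\nu\lambda w}+\frac{5w}{4\ell}\le\frac{3w}{2\ell}.
\end{equation}

\emph{Step 3: counting factors.} Let $S=\sum_a\sigma_aU_a$, let $\Pi$ be such a projection, and put $Q=I-\Pi$. Let $w_j$ be the squared norm of the component of $S$ that has exactly $j$ factors in the range of $\Pi$ and the others in the range of $Q$. By symmetry, $\Tr(\Pi\rho(\sigma))=\sum_j(j/\ell)w_j$, and
\[
\|(I\otimes Q^{\otimes(\ell-1)})S\|^2=w_0+\frac{w_1}\ell\ge\sum_j\frac{2-j}\ell w_j=\frac2\ell\|S\|^2-\Tr(\Pi\rho(\sigma)).
\]
Minimize over $\Pi$ and take expectations. Since $\E\|S\|^2=w$, \eqref{eq:top} gives $\E\theta_\nu(S)\ge w/(2\ell)$.
\end{proof}

Next we define analogues of squared singular values. Let $S$ be symmetric of order $\ell+1\ge2$. Given orthonormal vectors $u_1,\dots,u_j$, let $\Pi_j$ project onto their span, and put $Q_j=I-\Pi_j$ and $G_j=(I\otimes Q_j^{\otimes\ell})S$. Starting from $\Pi_0=0$, choose $u_{j+1}$ to attain
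\[
\lambda_{j+1}(S)=\max\big\{\|(I\otimes Q_j^{\otimes(\ell-1)})S[u]\|^2\ :\ \|u\|=1,\ \Pi_ju=0\big\}.
\]
For $j\ge d$, set $\Pi_j=I$ and $\lambda_{j+1}=0$. The $\lambda_j$ are nonincreasing, and for a matrix they equal $s_j(S)^2$. Passing from $G_{j-1}$ to $G_j$ removes the components that have $u_j$ in one of the last $\ell$ factors. Hence
\begin{equation}\label{eq:drop}
\|G_{j-1}\|^2-\|G_j\|^2\le\ell\lambda_j,\qquad\text{and so}\qquad\theta_\nu(S)\le\|G_\nu\|^2\le\ell\sum_{j>\nu}\lambda_j .
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $\ell\ge2$ and $\bar\theta_\nu=\sup_{\|x\|\le1}\theta_\nu(S[x])$. Then $\lambda_1=\bar\theta_0$, and for all $n\ge1$ and $\nu\ge0$,
\begin{align}
\lambda_{2n}&\le144\ell^3\frac\nu n\lambda_n+4\ell\bar\theta_\nu,\label{eq:rec}\\
\sum_{j\le n}s_j(S^\flat)^2&\le146\ell^3\sum_{j\le n}\lambda_j+4\ell n\bar\theta_n.\label{eq:kf}
\end{align}
\end{lemma}

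\begin{proof}
The first claim is the definition of $\lambda_1$. Apply Lemma~\ref{lem:slice} to $U_a=Q_n^{\otimes\ell}S[u_a]$, $a\le\min\{2n,d\}$. Its hypothesis holds with $\lambda=\lambda_{n+1}$. Using \eqref{eq:mono} and $\|\sum_a\sigma_au_a\|^2\le2n$, we get
\begin{equation}\label{eq:star}
\|(\Pi_{2n}\otimes Q_n^{\otimes\ell})S\|^2\le144\ell^3\nu\lambda_{n+1}+4\ell n\bar\theta_\nu .
\end{equation}
Let $\Delta=\Pi_{2n}-\Pi_n$, so that $\Delta\le Q_n$. Splitting the first factor as $I=\Pi_n+Q_n$ and using the symmetry of $S$ gives
\begin{align*}
n\lambda_{2n}\le\sum_{j=n+1}^{2n}\lambda_j&\le\|(I\otimes\Delta\otimes Q_n^{\otimes(\ell-1)})S\|^2\\
&\le\|(\Pi_n\otimes Q_n^{\otimes\ell})S\|^2+\|(\Delta\otimes Q_n^{\otimes\ell})S\|^2=\|(\Pi_{2n}\otimes Q_n^{\otimes\ell})S\|^2 .
\end{align*}
Together with \eqref{eq:star}, this proves \eqref{eq:rec}.

The left side of \eqref{eq:kf} equals $\|(R\otimes I^{\otimes\ell})S\|^2$ for an orthogonal projection $R$ of rank at most $n$. By \eqref{eq:drop}, it is at most $\ell\sum_{j\le n}\lambda_j+\|(R\otimes Q_n^{\otimes\ell})S\|^2$. We have $R\le\Pi_n+R'$, where $R'$ projects onto $Q_n(\operatorname{ran}R)$. By symmetry of $S$, each vector in an orthonormal basis of this space contributes at most $\lambda_{n+1}$, so $R'$ contributes at most $n\lambda_{n+1}$. The contribution of $\Pi_n$ is bounded by \eqref{eq:star} with $\nu=n$. Finally, $n\lambda_{n+1}\le\sum_{j\le n}\lambda_j$.
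\end{proof}

We now prove Proposition~\ref{prop:A}. Constants depend only on $m$ and $q$.

\paragraph{Induction on the order.}
For $2\le\ell\le m$, let $\Lambda_\ell(j)$ and $\Theta_\ell(\nu)$ be the suprema of $\lambda_j(S)$ and $\theta_\nu(S)$ over all $S=T[x_1,\dots,x_{m-\ell}]$ with $\|x_i\|\le1$, and over all greedy choices. Both sequences are nonincreasing and finitely supported. Moreover, $\Lambda_2(j)=\tau_j^2$, where
\[
\tau_j=\max_{\|x_i\|\le1}s_j\big(T[x_1,\dots,x_{m-2}]\big).
\]
We claim that if $w_j\ge0$ and $w_j/j^m$ is nonincreasing, then for $2\le\ell<m$,
\begin{equation}\label{eq:weights}
\sum_jw_j\Lambda_{\ell+1}(j)\le C\sum_jw_j\Theta_\ell(j-1)\le C\sum_j(w_1+\dots+w_j)\Lambda_\ell(j).
\end{equation}
The second inequality follows from \eqref{eq:drop}. For the first, let $\Sigma$ denote the left side and put $M=576\cdot3^mm^3$. We have $w_{2n}+w_{2n+1}\le2\cdot3^mw_n$, so \eqref{eq:rec} with $\nu=\lfloor n/M\rfloor$ gives
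\begin{align*}
\Sigma&\le w_1\Theta_\ell(0)+2\cdot3^m\sum_{n\ge1}w_n\Lambda_{\ell+1}(2n)\\
&\le w_1\Theta_\ell(0)+\frac\Sigma2+8m3^m\sum_{n\ge1}w_n\Theta_\ell(\lfloor n/M\rfloor).
\end{align*}
At most $M$ indices $n\ge1$ satisfy $\lfloor n/M\rfloor=j-1$. Each has $j\le n<Mj$, and hence $w_n\le M^mw_j$. This proves \eqref{eq:weights}.

Fix $n$. Apply \eqref{eq:kf} to $T$, and then \eqref{eq:weights} with $w_j=1$ for $j\le n$ and $w_j=0$ otherwise. Since $n\Theta_{m-1}(n)\le\sum_{j\le n}\Theta_{m-1}(j-1)$, this gives
\[
\sum_{j\le n}s_j(T^\flat)^2\le C\sum_j\min\{j,n\}\Lambda_{m-1}(j).
\]
Apply \eqref{eq:weights} another $m-3$ times, with the weights $\min\{j,n\}j^i$ for $i=0,1,\dots,m-4$. The partial sums of each weight are bounded by the next one. With $b_j=j^{m-2}\tau_j^2$, we obtain
\[
\sum_{j\le n}s_j(T^\flat)^2\le C\sum_j\min\{j,n\}j^{m-3}\tau_j^2=C\sum_{i\le n}\sum_{j\ge i}\frac{b_j}j .
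\]
This holds for every $n$, so it is a weak majorization between nonincreasing sequences. Since $q/2\ge1$, it passes to $\ell^{q/2}$ norms, and the dual Hardy inequality gives
\begin{equation}\label{eq:master}
\|T^\flat\|_{S_q}^q\le C\sum_jj^{(m-2)q/2}\tau_j^q .
\end{equation}

\paragraph{Combining the scales.}
The maxima $\tau_j$ may be attained at different points, which we now combine at random. Let $r=m-2$ and $B=\sup_{\|x\|\le1}\|T[x^r]\|_{S_p}$. Polarization gives $\|T[x_1,\dots,x_r]\|_{S_p}\le CB\prod_a\|x_a\|$.

For $i\ge0$, let $x_{1,i},\dots,x_{r,i}$ attain $\tau_{2^{r+i}}$. Given finitely many $c_i\ge0$ with $\sum_ic_i^2=1$, put
\[
X_a=\sum_ic_i\sigma_{a,i}x_{a,i},\qquad Y=T[X_1,\dots,X_r].
\]
The $X_a$ are independent, $\E\|X_a\|^2\le1$ and $p<2$. Hence $\E\|Y\|_{S_p}^p\le CB^p$.

Fix $i$ and condition on all signs other than $\sigma_{1,i},\dots,\sigma_{r,i}$. The average of $\sigma_{1,i}\cdots\sigma_{r,i}Y$ over the $2^r$ remaining choices is $c_i^rT[x_{1,i},\dots,x_{r,i}]$. By Weyl's inequality, at least one choice has $s_{2^i}(Y)\ge c_i^r\tau_{2^{r+i}}$. It follows that
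\[
\sum_i2^ic_i^{rp}\tau_{2^{r+i}}^p\le2^r\,\E\sum_i2^is_{2^i}(Y)^p\le2^{r+1}\E\|Y\|_{S_p}^p\le CB^p .
\]
The exponents $2/(rp)$ and $q/p$ are conjugate. Taking the supremum over $(c_i)$ therefore gives $\sum_i2^{iq/p}\tau_{2^{r+i}}^q\le CB^q$. Since $q/p=1+rq/2$ and $\tau_1\le CB$, grouping the terms of \eqref{eq:master} into dyadic blocks bounds its right side by $CB^q$. \qed

\subsection{Proof of Proposition~\ref{prop:B}}\label{sec:B}

A form whose Hessian has small rank everywhere vanishes on a subspace of small codimension. This fact goes back to \cite{GN}. We need a version that tolerates small nonzero singular values.

\begin{lemma}\label{lem:flat}
Let $h$ be a homogeneous polynomial of degree $\ell\ge2$ on $\R^d$, and suppose that $s_r(\nabla^2h)\le\delta$ on the unit ball, where $\delta>0$. Then there is a subspace $W$ of codimension less than $r$ such that $|h(w)|\le(18d^2\ell^5)^\ell\delta$ for all unit vectors $w\in W$.
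\end{lemma}

\begin{proof}
Write $H(x)=\nabla^2h(x)$, and put
\[
\Delta(x)=\det(\delta^2I+H(x)^2),\qquad R(x)=\delta^2(\delta^2I+H(x)^2)^{-1}.
\]
Let $x_*$ maximize $\Delta$ on the unit ball. Let $W$ be spanned by the eigenvectors of $H(x_*)$ with eigenvalues in $[-\delta,\delta]$. Its codimension is less than $r$. For a unit vector $w\in W$, define
\[
u(x)=\frac{\Delta(x)}{\Delta(x_*)}R(x)R(x_*)^{-1}w .
\]
By Cramer's rule, $u$ is a polynomial vector field of degree at most $2d\ell$, and $u(x_*)=w$. We have $\|R(x_*)^{-1}w\|\le2$, $\|R\|\le1$ and $\|HR\|\le\delta/2$. Writing $\|\cdot\|_\infty$ for the supremum over the unit ball, we get $\|u\|_\infty\le2$ and $\|Hu\|_\infty\le\delta$.

For $1\le j<\ell$, define the vector field $g_j(x)=D^{j+1}h(x)[u(x)^j]$, so that $g_1=Hu$. For $j\ge2$ and a fixed unit vector $z$, the product rule gives
\[
\ip{g_j,z}=\partial_z\ip{g_{j-1},u}-j\ip{g_{j-1},\partial_zu}.
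\]
Both $\ip{g_{j-1},u}$ and $u$ have degree at most $n=3d\ell^2$. By Kellogg's inequality,
\[
\|g_j\|_\infty\le2(j+1)n^2\|g_{j-1}\|_\infty\le18d^2\ell^5\|g_{j-1}\|_\infty .
\]
The claim follows by iterating, because $\ell!\,h(w)=\ip{g_{\ell-1}(x_*),w}$.
\end{proof}

We now prove Proposition~\ref{prop:B}. The idea is to evaluate $f$ at a Gaussian vector, revealing a few coordinates at a time so that each round lowers the effective degree by one.

\paragraph{Choice of subspaces.}
Fix a unit vector $x$ and $2\le\ell\le m$, and let $h(y)=T[x^{m-\ell},y^\ell]$. The Hessian $\nabla^2h(y)$ is the coefficient of $t^{\ell-2}$ in $\nabla^2f(x+ty)$, divided by $\binom m\ell$. Lagrange interpolation expresses this coefficient through the values at $t=0,\frac1m,\dots,\frac{m-2}m$, with weights at most $(2m)^m$ in absolute value. For $\|y\|\le1$, each of these values has $s_r\le2^m\delta$. So $s_{mr}(\nabla^2h)\le m^{Cm}\delta$ on the unit ball.

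By Lemma~\ref{lem:flat} and Banach's theorem, there is a subspace $W(x,\ell)$ of codimension at most $mr$ such that
\begin{equation}\label{eq:W}
|T[x^{m-\ell},y_1,\dots,y_\ell]|\le\Gamma\delta\|x\|^{m-\ell}\qquad\text{for unit }y_i\in W(x,\ell),
\end{equation}
where $\Gamma=(md)^{Cm}$. After doubling $\Gamma$, the same subspace serves for all unit vectors near $x$. By compactness, we can choose $W(x,\ell)$ measurably from a finite family. By homogeneity, the choice and \eqref{eq:W} extend to all $x\in\R^d$.

\paragraph{Revealing a Gaussian vector.}
Let $g$ be a standard Gaussian vector in $\R^d$. Put $W_{m+1}=\R^d$ and $x_{m+1}=0$. For $\ell=m,\dots,2$, let $W_\ell=W_{\ell+1}\cap W(x_{\ell+1},\ell)$, and let $x_\ell$ be the projection of $g$ onto $W_\ell^\perp$. We claim that
\begin{equation}\label{eq:ind}
|T[x_\ell^{m-j},y_1,\dots,y_j]|\le2^{m(m-\ell)}\Gamma\delta\|g\|^{m-j}\qquad\text{for }\ell\le j\le m\text{ and unit }y_i\in W_\ell .
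\end{equation}
For $\ell=m$ this is \eqref{eq:W}. For $\ell<m$, write $x_\ell=x_{\ell+1}+z$, where $z\in W_{\ell+1}$ and $\|z\|\le\|g\|$. Expanding gives at most $2^m$ terms of the form $T[x_{\ell+1}^{m-j-i},z^i,y_1,\dots,y_j]$. If $i+j\ge\ell+1$, the term is bounded by the inductive hypothesis. The only other case is $i=0$ and $j=\ell$, which is covered by \eqref{eq:W}. This proves \eqref{eq:ind}.

Let $x=x_2$ and $y=g-x\in W_2$. By \eqref{eq:ind},
\[
\big|f(g)-f(x)-m\,T[x^{m-1},y]\big|\le2^{m^2}\Gamma\delta\|g\|^m .
\]
Each $W_\ell$ is determined by the earlier rounds. So, conditionally on those rounds, $x_\ell-x_{\ell+1}$ is a standard Gaussian vector in a space of dimension at most $mr$. Conditionally on all rounds, $y$ is a standard Gaussian vector in $W_2$. In particular, $\|x\|^2$ is stochastically dominated by a $\chi^2$ variable with $m^2r$ degrees of freedom.

We have $|f(x)|\le\|x\|^m$, and Banach's theorem gives $\|T[x^{m-1}]\|\le\|x\|^{m-1}$. For $j\le m$, the $j$th moment of a $\chi^2$ variable with $n$ degrees of freedom is at most $(n+2m)^m$. Therefore
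\[
\big(\E f(g)^2\big)^{1/2}\le(1+m)(m^2r+2m)^{m/2}+2^{m^2}\Gamma\delta\,(d+2m)^{m/2}.
\]
On the other hand, the component of $f(g)$ in the $m$th Wiener chaos has second moment $m!\|T\|^2$, so $\|T\|^2\le\E f(g)^2$. \qed

\section{Conclusion}

We found how much spectral decay of the derivatives is needed to learn a nonlinear operator from arbitrary bounded data. For degree $k$ the condition is $p<2/(k-1)$, and exactly in this range the nonlinear problem reduces to learning a linear Schatten--von Neumann operator. For analytic maps, the polynomial decay typical of mildly ill-posed problems does not suffice by itself, whereas stretched exponential decay gives nearly polynomial sample complexity. A learning guarantee for a mildly ill-posed nonlinear problem must therefore use more than analyticity and the singular values of the first two derivatives.

Two rates are not determined here. One is the agnostic rate of unrestricted learners when $q>2$, for which Theorem~\ref{thm:lin} transfers any upper bound valid for the linear class $S_q$. The other is the rate for analytic maps with exponential decay, where our upper bound applies but our lower bound does not.

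\begin{thebibliography}{99}
\small
\bibitem{ABEV} J. Abernethy, F. Bach, T. Evgeniou, J.-P. Vert. A new approach to collaborative filtering: operator estimation with spectral regularization. \emph{JMLR} 10, 2009.
\bibitem{ADM} B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. \emph{NeurIPS}, 2024.
\bibitem{AHRS} G. S. Alberti, M. Holzleitner, L. Rosasco, M. Santacesaria. Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.
\bibitem{Banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.
\bibitem{Bonic} R. Bonic. Four brief examples concerning polynomials on certain Banach spaces. \emph{J. Differential Geom.} 2, 1968.
\bibitem{BCLSZ} J. Bri\"et, M. Christandl, I. Leigh, A. Shpilka, J. Zuiddam. Discreteness of asymptotic tensor ranks. arXiv:2306.01718.
\bibitem{BFN} S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819.
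\bibitem{BG} T. Bui-Thanh, O. Ghattas. Analysis of the Hessian for inverse scattering problems: II. Inverse medium scattering of acoustic waves. \emph{Inverse Problems} 28, 2012.
\bibitem{CLW} N. Cesa-Bianchi, P. M. Long, M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks} 7, 1996.
\bibitem{dHLW} M. V. de Hoop, M. Lassas, C. A. Wong. Deep learning architectures for nonlinear operator functions and nonlinear inverse problems. \emph{Math. Stat. Learn.} 4, 2021.
\bibitem{DSTW} I. Diakonikolas, R. Servedio, L.-Y. Tan, A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. \emph{CCC}, 2010.
\bibitem{GN} P. Gordan, M. Noether. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.} 10, 1876.
\bibitem{HWZ} L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
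\bibitem{Kellogg} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.
\bibitem{KLM} N. B. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.
\bibitem{LKH} T.-C. Lin, I. H. Kim, M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. arXiv:2211.13372.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\bibitem{LOCG} D. Luo, T. O'Leary-Roseberry, P. Chen, O. Ghattas. Dimension reduction for derivative-informed operator learning: an analysis of approximation errors. arXiv:2504.08730.
\bibitem{Mid} G. Midrij\=anis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168.
\bibitem{RST} V. Raman, U. Subedi, A. Tewari. Online infinite-dimensional regression: learning linear operators. \emph{ALT}, 2024. arXiv:2309.06548.
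\bibitem{RWZ} N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582.
\bibitem{Shamir} O. Shamir. The sample complexity of learning linear predictors with the squared loss. \emph{JMLR} 16, 2015.
\bibitem{SVW} J. A. Smolin, F. Verstraete, A. Winter. Entanglement of assistance and multipartite state distillation. \emph{Phys. Rev. A} 72, 2005.
\bibitem{ST} U. Subedi, A. Tewari. Operator learning: a statistical perspective. arXiv:2504.03503.
\bibitem{TdHD} P. Tabaghi, M. de Hoop, I. Dokmani\'c. Learning Schatten--von Neumann operators. arXiv:1901.10076.
\end{thebibliography}

\end{document}
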